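# Horizon-Free Memory for Federated Reinforcement Learning with Heterogeneous Discount Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated reinforcement learning (FRL), several agents seek one policy that maximizes the sum of their returns. The formulation of Zhu and Gong gives each agent its own discount factor but keeps the policy stationary. With unequal discount factors, an optimal policy may need to know the time. Known constructions count steps, so their memory grows with the horizon. We ask how much memory is really needed. For $K$ agents with common dynamics and arbitrary rewards and discount factors, we construct an $\epsilon$-optimal common policy with $O(K\epsilon^{-1}\log^2(1/\epsilon))$ memory states. This bound is independent of the state space, the action space and the discount factors. We prove that $\Omega(K/\epsilon)$ memory states are necessary. We also extend the result to episodes of finite length, where the answer becomes $\tilde\Theta(K/\epsilon+1/\epsilon^2)$.**

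## I. Introduction

Federated reinforcement learning trains one policy for many agents. In the framework of Zhu and Gong [1], agent $k$ has its own reward and its own discount factor $\gamma_k$. Their FedHPG algorithm searches for a stationary policy that maximizes the sum of the agents' returns.

For one discounted agent, stationarity costs nothing. This changes once the discount factors differ, even if the dynamics are the same. Agent $k$ has weight $\gamma_k^t$ at time $t$, so a good policy serves impatient agents first and patient agents later. A stationary policy cannot do this, and no choice of batch sizes or local iteration numbers repairs the loss.

The usual remedy is a step counter, which needs about $\log(1/\epsilon)/(1-\max_k\gamma_k)$ memory states for accuracy $\epsilon$. Each memory state adds another copy of the policy table, and in FRL that table is what the agents exchange. A randomized clock can be much smaller, but with $m$ states its relative timing error is at least of order $m^{-1/2}$. This suggests that order $\epsilon^{-2}$ states are needed.

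In this paper, we show that the correct order is $\epsilon^{-1}$, up to logarithms. Our main contributions are the following.

- We propose the Adaptive Random Clock (ARC) policy. It rounds the elapsed time at random to a grid that depends on the current state.
- We prove that ARC is $\epsilon$-optimal with $O(K\epsilon^{-1}\log^2(1/\epsilon))$ memory states. The proof compares the clock with a reflected clock, which cancels the first-order effect of timing errors.
- We prove that arbitrary randomized finite-memory policies need $\Omega(K/\epsilon)$ states, already in a one-state environment.
- We extend both bounds to the finite-horizon objective of [1]. The deadline adds a term $\tilde\Theta(1/\epsilon^2)$.

Section II discusses related work, and Section III gives the model and the policy. Section IV states the main results, and Section V treats finite horizons. Section VI proves the lower bounds through examples. The remaining proofs are in the appendices.

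## II. Related Work

**Federated Reinforcement Learning.** Federated policy gradient in heterogeneous environments is analyzed in [1]–[3]. Labbi et al. [3] show that stationary policies can be suboptimal when the dynamics differ. These works do not bound the memory that a good common policy needs.

**Multiple Discount Factors.** Feinberg and Shwartz [4] showed that a sum of discounted criteria in a finite model has an optimal policy that is stationary after finitely many steps. Pitis [5] studies why such aggregation is non-Markovian. The closest recent work is by Bahmani et al. [6], who maximize the same sum exactly with step-counting strategies. The size of these counters depends on the instance. Memory bounds for approximate finite-horizon reachability [7] grow with the number of states. To our knowledge, no earlier work bounds the memory for our objective in terms of $K$ and $\epsilon$ alone.

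**Random Clocks.** Randomized timekeeping appears in approximate counting [8] and in maturity randomization [9]. Interpolating convex value functions on a grid is standard for partially observed problems [10]. One-sided curvature bounds are known to improve discretization rates in optimal control [11]. ARC builds on these ideas, adding state-dependent grids and the reflection argument. Our Lemma 1 is a bounded, first-moment variant of the theorem of Aldous and Shepp [12] that the Erlang law is the least variable phase-type law.

## III. Federated Reinforcement Learning with Heterogeneous Discount Factors

Agent $k$ faces the Markov decision process (MDP) $\{\mathcal S,\mathcal A,\mathcal P_k,\mathcal R_k,\gamma_k\}$, with finite $\mathcal S,\mathcal A$ and $\gamma_k\in(0,1)$. The initial distribution and the horizon $H\le\infty$ are common. The objective is

$$J(\pi)=\sum_{k=1}^K\mathbb E^\pi_k\sum_{t<H}\gamma_k^t\,\mathcal R_k(s_t,a_t).\tag{1}$$

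Let $J^*$ be the supremum of $J$ over all randomized policies that depend on the history of states and actions. The *loss* of $\pi$ is $J^*-J(\pi)$.

An *$m$-memory policy* keeps a variable $z_t\in\{1,\dots,m\}$. It draws $z_0$ given $s_0$, draws $a_t$ given $(s_t,z_t)$, and draws $z_{t+1}$ given $z_t$ and the transition $(s_t,a_t,s_{t+1})$. None of these rules depends on $t$. Stationary policies are the case $m=1$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### A. Algorithm Description

When all $\mathcal P_k$ equal $\mathcal P$, the objective (1) is the total reward of one MDP with a time-dependent reward $R(t,s,a)$. ARC starts from a *decomposition* of $R$ with weights $v_0,v_1,\dots$. This is a family of functions $R_j(x,s,a)\ge0$ that sum to $R$ at integer times $x\ge0$. Each $R_j$ is $C^2$ in $x\in\mathbb R$, vanishes for $|x|\ge2^j$, and satisfies

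$$\sup_x\sum_{t\in\mathbb Z}\max_{s,a}\big|\partial_x^pR_j(x+t,s,a)\big|\le v_j2^{-pj},\qquad p=0,1,2.\tag{2}$$

Appendix B constructs such decompositions. Rescale so that $\sum_jv_j=1$, suppose that $Q=(\sum_j\sqrt{v_j})^2$ is finite, and fix $\delta\in(0,1]$.

*Stages.* Put $\omega_j=\sum_{i\ge j}2^{j-i}v_i$. Call $j$ *active* if the number $\min\{1,\sqrt{Q\omega_j}\}/\delta$ is at least one. In that case, let $n_j$ be the largest power of two not exceeding it. The active set is finite, and it is nonempty because $Q\max_jv_j\ge1$.

For active $j$, let $b_j$ be the sum of $2^i$ over active $i\le j$. The intervals $I_j=[b_j-2^j,b_j]$ tile $[0,b]$, where $b=\max_jb_j$.

*Values.* Let $R_{\ge j}$ be the sum of $R_i$ over active $i\ge j$. For real $x$, define

$$V_j(s,x)=\sup_\pi\mathbb E_s^\pi\sum_{t\ge0}R_{\ge j}(x+t,s_t,a_t).$$

This function satisfies the Bellman equation

$$V_j(s,x)=\max_a\Big\{R_{\ge j}(x,s,a)+\sum_{s'}\mathcal P(s'|s,a)V_j(s',x+1)\Big\}.\tag{3}$$

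For a fixed policy, (2) bounds the first two derivatives of the return in $x$ by $\omega_j2^{-j}$ and $\omega_j4^{-j}$. Hence $V_j(s,\cdot)$ is $\omega_j2^{-j}$-Lipschitz, and

$$U_j(s,x)=V_j(s,x)+\tfrac12\omega_j4^{-j}x^2$$

is convex in $x$. Write its second derivative as $2\omega_j2^{-j}\nu_{j,s}$, where $\nu_{j,s}$ is a nonnegative measure. The Lipschitz bound gives

$$\nu_{j,s}([x-r,x+r])\le1+2^{-j}r.\tag{4}$$

*Grids.* Let $g_j=2^j/n_j$. For each state $s$, cut $I_j$ into cells of length $\max\{g_j,1\}$. A cell with midpoint $x_0$ and length $h\ge2$ is *heavy* if

$$\nu_{j,s}([x_0-r,x_0+r])>\frac{2r}{n_jh}\quad\text{for some }r\ge g_j.\tag{5}$$

Bisect heavy cells until none remain. Let $G(s)$ be the set of cell endpoints over all stages.

**Algorithm 1** Adaptive Random Clock (ARC)

1. Set $X_0=0$.
2. At each time $t$ with $X_t<b$:
   - Find the stage $j$ with $b_j-2^j\le X_t<b_j$.
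   - Take a fixed maximizer $a_t$ of (3) at $(s_t,X_t)$, and observe $s_{t+1}$.
   - Find the cell $[x^-,x^+]$ of state $s_{t+1}$ with $x^-<X_t+1\le x^+$.
   - Draw $X_{t+1}\in\{x^-,x^+\}$ with mean $X_t+1$.
3. Once $X_t=b$, freeze the clock and take a fixed action.

The clock always lies in $G(s_t)$, so the memory stores only its rank in that set. Thus ARC has $\max_s|G(s)|$ memory states.

## IV. Performance Analysis of ARC

We use two assumptions.

**Assumption 1. (Common dynamics)** $\mathcal P_k=\mathcal P$ for all $k$.

Section VI shows that without Assumption 1, no memory bound in terms of $K$ and $\epsilon$ exists.

**Assumption 2. (Normalized rewards)** $0\le\mathcal R_k\le\bar R_k$ and $\sum_k\bar R_kH_k=1$, where $H_k=\sum_{t<H}\gamma_k^t$ is the effective horizon of agent $k$.

Assumption 2 fixes units so that $J\in[0,1]$.

Let $W_j$ be the sum of $\bar R_kH_k$ over the agents with $\lceil\log_2H_k\rceil=j$. The effective number of time scales in the federation is

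$$\Lambda=\Big(\sum_j\sqrt{W_j}\Big)^2\le\min\Big\{K,\ 2+\log_2\frac{\max_kH_k}{\min_kH_k}\Big\},$$

where the inequality follows from Cauchy–Schwarz.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $H=\infty$. For every $\epsilon\in(0,1]$, there is an ARC policy with loss at most $\epsilon$ whose number of memory states satisfies

$$m\le C\,\frac{\Lambda}{\epsilon}\log^2\frac2\epsilon.\tag{6}$$

**Remark 1.** The bound does not involve $|\mathcal S|$, $|\mathcal A|$, or the size of the effective horizons. It also needs no separation between discount factors. Any number of agents with comparable effective horizons can share a policy with $\tilde O(1/\epsilon)$ memory states.

**Remark 2.** Once its update rule is fixed, ARC is a stationary policy on $\mathcal S\times\{1,\dots,m\}$. It therefore fits the framework of [1] after the state space is enlarged by the factor (6).

**Theorem 2.** For all $K\ge2$ and $m\ge1$, there is a one-state instance satisfying Assumptions 1 and 2, with $H=\infty$, in which every $m$-memory policy has loss at least $c\min\{1,K/m\}$. There is also a three-state instance, with two agents and identical rewards, in which every $m$-memory policy has loss at least $c/m$.

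**Remark 3.** In the first instance, the largest and smallest effective horizons have ratio at most $2^{K-1}$. So the logarithmic dependence on this ratio in (6) is also necessary.

**Corollary 1.** For $K\ge2$, $H=\infty$ and $\epsilon<c$, the least $m$ that guarantees loss at most $\epsilon$ on all instances satisfying Assumptions 1 and 2 obeys

$$c\,\frac K\epsilon\le m\le C\,\frac K\epsilon\log^2\frac2\epsilon.$$

## V. Extension to Episodes with a Finite Horizon

A finite horizon makes the reward discontinuous in time. Timing errors then have a first-order cost, which is paid once for the whole federation.

**Theorem 3.** Suppose Assumptions 1 and 2 hold and $H<\infty$. For every $\epsilon\in(0,1]$, some policy has loss at most $\epsilon$ and

$$m\le C\Big(\frac\Lambda\epsilon+\frac1{\epsilon^2}\Big)\log^2\frac2\epsilon$$

memory states. Conversely, for $K\ge2$ and $\epsilon<c$, any $m$ that suffices for all such instances is at least $c(K/\epsilon+1/\epsilon^2)$.

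**Remark 4.** If $\gamma_k^H\le\epsilon\le1/2$ for all $k$, truncation changes every return by $O(\epsilon)$. The smaller bound (6) then gives loss $O(\epsilon)$.

## VI. Examples and Lower Bounds

We use two lemmas, proved in Appendix C. In both, $n\ge1$ and $T\ge256n$ are integers, and $\gamma^T=q\in[1/2,3/4]$.

**Lemma 1.** Let $N\le\infty$ be the hitting time of an absorbing state in a Markov chain with at most $n$ other states. Then $\mathbb E|\gamma^N-q|\ge1/(256\sqrt n)$.

**Lemma 2.** Let $(Z_t)$ be a finite Markov chain and $A$ a set of at most $n$ states. Put $p_t=\Pr(\mathbf 1[Z_t\in A]\ne\mathbf 1[t<T])$. Then

$$\sum_{t\ge0}\big|(1-\gamma^2)\gamma^{2t}-2q(1-\gamma)\gamma^t\big|\,p_t\ge\frac{2^{-16}}n.$$

### 1) Impact of the number of agents

Take one state and actions $1,\dots,K$. Choose an integer $T_0\ge256(m+1)$, and set

$$T_k=2^kT_0,\qquad\gamma_k=2^{-1/T_k},\qquad\mathcal R_k(a)=\frac{1-\gamma_k}K\,\mathbf 1[a=k].$$

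Let $u_k(t)=(1-\gamma_k)\gamma_k^t$. Since $\gamma_k=\gamma_{k+1}^2$,

$$u_k(t)-u_{k+1}(t)=(1-\gamma_{k+1})\gamma_{k+1}^t\big(\gamma_{k+1}^t+\gamma_{k+1}^{t+1}-1\big).$$

This is positive exactly when $t<T_{k+1}$. Call its absolute value $d_k(t)$.

We have $u_a=u_K+\sum_{k<K}(u_k-u_{k+1})\mathbf 1[a\le k]$, and the best action at time $t$ selects exactly the positive terms. Therefore the loss equals $\frac1K\sum_{k<K}\mathcal L_k$, where

$$\mathcal L_k=\sum_td_k(t)\Pr\big(\mathbf 1[a_t\le k]\ne\mathbf 1[t<T_{k+1}]\big).$$

In a one-state MDP, the memory is a Markov chain. With this chain held fixed, $J$ is linear in the action distribution at each memory state. We may therefore assume that the memory determines the action. Let $A_k$ be the set of memory states that play $k$, with $A_0=\emptyset$.

For $1\le k<K$, apply Lemma 2 to the chain started at time $T_k$, with

$$A=A_{k-1}\cup A_k,\qquad n=1+|A|,\qquad T=T_k,\qquad\gamma=\gamma_{k+1},\qquad q=2^{-1/2}.$$

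The lemma's weight at original time $t$ is then exactly $2d_k(t)$.

Every mismatch in the lemma is counted in $\mathcal L_k$, except when $T_k\le t<T_{k+1}$ and $a_t\le k-2$. Those mismatches are counted in $\mathcal L_{k-2}$. At such times $\gamma_{k-1}^t\in(1/16,1/4]$, so $d_k(t)\le1-\gamma_{k-1}\le32d_{k-2}(t)$. With $\mathcal L_0=\mathcal L_{-1}=0$, we obtain

$$2\mathcal L_k+64\mathcal L_{k-2}\ge\frac{2^{-16}}{1+|A_{k-1}|+|A_k|}.$$

The denominators sum to at most $K+2m$. By Cauchy–Schwarz, the loss is at least $c(K-1)^2/(K(K+2m))$. This proves the first part of Theorem 2.

### 2) Impact of discount factors alone

This is a waiting problem in the spirit of the introductory example of [6]. Let $T=256m$ and $\gamma^T=1/2$. The two agents have discount factors $\gamma_1=\gamma^2$ and $\gamma_2=\gamma$, and the same reward.

In the initial state, the policy may wait, earning $\alpha$, or invest irreversibly. From the investing step onward it earns nothing until the investment matures, which happens with probability $1-\gamma$ per step. It then earns $1$ forever. If it waits $N$ steps, agent $k$ has expected return

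$$\frac{\alpha+(y_k-\alpha)\gamma_k^N}{1-\gamma_k},\qquad\text{where}\quad y_1=\frac{\gamma^2}{1+\gamma+\gamma^2},\quad y_2=\frac\gamma{1+\gamma}.$$

Put $B=(y_2-y_1)/((1-\gamma)(2+\gamma))$ and $\alpha=y_2-B(1-\gamma)\in(y_1,y_2)$. The sum of the two returns is then a constant minus $B(\gamma^N-1/2)^2$.

Normalization divides the returns by at most $2/(1-\gamma)$, so the loss is at least $c\,\mathbb E(\gamma^N-1/2)^2$. Under an $m$-memory policy, $N$ is the absorption time of a chain whose other states are the $m$ pairs (memory state, wait). Lemma 1 and Jensen's inequality give loss at least $c/m$. This completes the proof of Theorem 2.

### 3) Impact of the horizon

Let $T=256m$ and $H=2T$. Take identical agents, at first without discounting. Waiting pays $1/2$ per step. Starting a project pays $1$ for $T$ steps and nothing afterward.

Waiting $N$ steps has normalized loss $\frac14\min\{|N-T|/T,1\}$, which is at least $\frac14|2^{-N/T}-1/2|$. By Lemma 1, every $m$-memory policy loses at least $c/\sqrt m$. Since $H$ is finite, the same bound holds for discount factors sufficiently close to one.

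The first example keeps its lower bound for all sufficiently large finite $H$. Together, these two examples prove the converse in Theorem 3.

### 4) Impact of heterogeneous dynamics

This example follows the finite-memory testing argument of Hellman and Cover [14]. Two equally weighted agents, called $+$ and $-$, have the same discount factor. While the policy waits, the state shows a fresh coin toss, with bias $1/2\pm\theta$ for agent $\pm$. The policy may instead enter one of two absorbing states, also called $+$ and $-$. Each agent is paid only in its own absorbing state. For fixed $\theta>0$, $J^*\to1$ as the discount factor tends to one.

An $m$-memory policy induces a chain with at most $2m$ states before absorption. Its transition probabilities in the two environments differ by a factor of at most $\kappa=(1+2\theta)/(1-2\theta)$. Merge the states from which absorption is impossible into a third absorbing state.

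By the forest formula [15, Ch. 6, Lemma 3.3], each absorption probability is a ratio of two polynomials in the transition probabilities, with nonnegative coefficients and degree at most $2m$. So the probabilities of ending in state $+$ differ by a factor of at most $\kappa^{4m}$, and $J\le\kappa^{4m}/2$. For every $m$, the loss can therefore be made arbitrarily close to $1/2$.

## VII. Conclusion and Future Work

We determined the worst-case memory that a common policy needs when agents share dynamics but differ in rewards and discount factors. It is $\tilde\Theta(K/\epsilon)$ without a deadline and $\tilde\Theta(K/\epsilon+1/\epsilon^2)$ with one.

Two questions remain open. The upper and lower bounds differ by a factor $\log^2(1/\epsilon)$. Also, ARC is constructed from the model, and we have not shown that a federated policy gradient method can learn it from trajectories.

## Appendix A. Analysis of Algorithm 1

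**Proposition 1.** Suppose $R$ has a decomposition with $v=\sum_jv_j$ and $Q=(\sum_j\sqrt{v_j})^2<\infty$. For $0<\epsilon\le v$, ARC with a suitable $\delta$ has loss at most $\epsilon$ and at most $C(Q/\epsilon)\log^2(2v/\epsilon)$ memory states.

*Proof.* By scaling, take $v=1$. Put $\ell=\log_2(2/\delta)$. We have $v_j\le\omega_j$, $\sum_j\omega_j\le2$ and $\sum_j\sqrt{\omega_j}\le4\sqrt Q$.

For active $j$, $\omega_j/n_j\le2\delta(\omega_j+\sqrt{\omega_j/Q})$. For inactive $j$, $\omega_j\le\delta\sqrt{\omega_j/Q}$. Hence

$$\sum_{\text{active}}n_j\le\frac{4Q}\delta,\qquad\sum_{\text{active}}\frac{\omega_j}{n_j}\le12\delta,\qquad\sum_{\text{inactive}}v_j\le4\delta.\tag{7}$$

From now on, stage indices are active. Let $V^*=\mathbb EV_{j_0}(s_0,0)$, where $j_0$ is the first stage. By (2) and (7), $V^*\ge J^*-4\delta$.

*Step 1: memory.* Fix $j$ and $s$. If $g_j\le1$, there are at most $n_j$ cells, all of length one.

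Otherwise, consider a heavy cell of length $h\le g_j$ with witness $r$ in (5). Since $n_jh\le2^j$, (4) forces $r<n_jh\le2^j$. Because $r\ge g_j$, this also gives $h>g_j/n_j$.

All witness intervals thus lie in one interval of radius $\frac32\cdot2^j$, whose $\nu_{j,s}$-measure is at most $5/2$. For fixed $h$, the Vitali covering lemma gives disjoint witness intervals whose threefold enlargements cover all heavy cells of length $h$. By (5), these cells have total length at most

$$\sum6r\le3n_jh\cdot\tfrac52.$$

So at most $8n_j$ cells of each length are bisected. Stage $j$ therefore has at most $8\ell n_j$ cells, with at most $\ell$ distinct lengths. By (7),

$$m\le CQ\ell/\delta.\tag{8}$$

*Step 2: clock noise.* Until the clock freezes, write $X_{t+1}=X_t+1+\xi_t$ and $e_t=X_t-t$. The rounding error $\xi_t$ has mean zero given the past and $s_{t+1}$. Let $h_t$ be the length of the cell used, so that $|\xi_t|\le h_t$. Note that $\xi_t=0$ when $h_t=1$.

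Let $\mathcal T_j$ be the set of times spent in stage $j$. The clock crosses $I_j$ with unit drift and cannot overshoot. Optional stopping gives $\mathbb E|\mathcal T_j|=2^j$. This also justifies the telescoping sums below, whose terms are bounded.

Fix a cell length $h$, and let $\phi(x)$ be the distance from $x$ to $b_j+h\mathbb Z$. Then $\phi(X_t)$ is zero at the start of the stage, and it changes as follows.

- Adding one to the clock raises $\phi$ by at most one.
- Rounding in a cell shorter than $h$ preserves the mean of $\phi$, because $\phi$ is affine on that cell.
- Rounding in a cell of length at least $h$ sends $\phi$ to zero.

When $h_t=h$, the conditional mean of $|\xi_t|$ is at most $2\phi(X_t+1)$, which is twice the drop in $\phi$. Since $\phi\ge0$,

$$\mathbb E\sum_{t\in\mathcal T_j}|\xi_t|\,\mathbf 1[h_t=h]\le2^{j+1}.$$

Summing over the dyadic lengths $h\le g_j$ that occur gives

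$$\mathbb E\sum_{t\in\mathcal T_j}|\xi_t|\le2^{j+1}\ell,\qquad\mathbb E\sum_{t\in\mathcal T_j}\xi_t^2\le\frac{4^{j+1}}{n_j}.\tag{9}$$

*Step 3: the return measured by the clock.* Define

$$\hat J=\mathbb E\sum_j\sum_{t\in\mathcal T_j}R_{\ge j}(X_t,s_t,a_t).$$

ARC attains the maximum in (3). Since $b_j\ge2^j$, the function $V_j(\cdot,b_j)$ equals the next stage's value at $b_j$, or zero if $j$ is the last stage. Telescoping yields

$$\hat J=V^*+\mathbb E\sum_j\sum_{t\in\mathcal T_j}\big[V_j(s_{t+1},X_t+1+\xi_t)-V_j(s_{t+1},X_t+1)\big].$$

By convexity of $U_j$, each bracket has conditional mean at least that of $-\frac12\omega_j4^{-j}\xi_t^2$. Then (9) and (7) give

$$\hat J\ge V^*-C\delta.\tag{10}$$

*Step 4: the return measured by a reflected clock.* Let $\beta$ and $\eta$ be uniform on $[1,2]$ and $[0,1]$, independent of each other and of the run. They are used only in the analysis. Define

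$$Y_t=X_t+\beta e_t+\eta g_j\quad(t\in\mathcal T_j),\qquad\tilde J=\mathbb E\sum_j\sum_{t\in\mathcal T_j}R_{\ge j}(Y_t,s_t,a_t).$$

First condition on $\beta$ and $\eta$, and use (3) as an inequality at $(s_t,Y_t)$. Within a stage, $Y_t$ advances by $1+(1+\beta)\xi_t$. Removing the shift $\eta g_j$ at both ends of the stage costs at most $2\omega_j/n_j$, by the Lipschitz bound. Changing stages costs nothing, because $V_j$ is nonnegative and nonincreasing in $j$. With $y_t=Y_t+1$, telescoping gives

$$\tilde J\le V^*+C\delta+\mathbb E\sum_j\sum_{t\in\mathcal T_j}\big[V_j(s_{t+1},y_t+(1+\beta)\xi_t)-V_j(s_{t+1},y_t)\big].$$

Replacing $V_j$ by $U_j$ can only increase the conditional mean of a bracket. After subtracting a supporting linear term, which has mean zero, the bracket is at most

$$6\omega_j2^{-j}|\xi_t|\;\nu_{j,s_{t+1}}([y_t-3h_t,y_t+3h_t]).\tag{11}$$

Now condition on the run instead, and average over $\beta$ and $\eta$. We may assume $2\le h_t\le g_j$, since otherwise $\xi_t=0$. Put $\rho=\max\{|e_t|,g_j\}$, and let $x_0$ be the midpoint of the cell used.

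Then $y_t$ has density at most $1/\rho$, and $|y_t-x_0|\le4\rho$. The cell is not heavy, so by Fubini's theorem the measure in (11) has mean at most

$$\frac{6h_t}\rho\,\nu_{j,s_{t+1}}([x_0-7\rho,x_0+7\rho])\le\frac{6h_t}\rho\cdot\frac{14\rho}{n_jh_t}=\frac{84}{n_j}.$$

Combining this with (9) and (7), we get

$$\tilde J\le V^*+C\ell\delta.\tag{12}$$

*Step 5: the true return.* Let $\sigma_i$ be the time at which the clock reaches $b_i$. Component $R_i$ enters $\hat J$ and $\tilde J$ exactly at times $t<\sigma_i$. Put

$$\bar g_i=\max_{j\le i}g_j,\qquad E_i=\bar g_i+3\max_{t\le\sigma_i}|e_t|.$$

For $t<\sigma_i$, both $X_t$ and $Y_t$ lie within $E_i$ of $t$. Suppressing $(s_t,a_t)$, expand

$$(1+\beta)R_i(X_t)-\beta R_i(t)-R_i(Y_t)$$

around $t$. The constant terms cancel, and so do the terms linear in $e_t$. What remains is at most

$$\bar g_i|R_i'(t)|+4E_i\int_{-E_i}^{E_i}|R_i''(t+x)|\,dx.$$

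By (2), the sum of this over $t<\sigma_i$ is at most $v_i2^{-i}\bar g_i+8v_i4^{-i}E_i^2$.

Doob's $L^2$ inequality and (9) give $\mathbb EE_i^2\le C\sum_{j\le i}4^j/n_j$. The expected total over $i$ is therefore at most

$$C\sum_j\frac1{n_j}\sum_{i\ge j}2^{j-i}v_i=C\sum_j\frac{\omega_j}{n_j}\le C\delta.$$

Rewards are nonnegative, and $\beta$ is independent of the run with mean $3/2$. It follows that

$$\tfrac52\hat J\le\tfrac32J(\mathrm{ARC})+\tilde J+C\delta.$$

With (10) and (12), this gives $J(\mathrm{ARC})\ge J^*-C\ell\delta$. Choose $\delta=c\epsilon/\log(2/\epsilon)$ and apply (8). ∎

## Appendix B. Proofs of the Upper Bounds

Fix a smooth even function $\chi$ that is nonincreasing in $|x|$, equals one for $|x|\le1/2$, and vanishes for $|x|\ge1$. Define $D_k:\mathbb R\to[0,\infty)$ as follows.

- If $\gamma_k<1/2$, let $D_k(x)=\sum_{t\ge0}\gamma_k^t\chi(2(x-t))$.
- If $\gamma_k\ge1/2$ and $1/(1-\gamma_k)\le H$, let $D_k(x)=\gamma_k^x$ for $x\ge0$ and $D_k(x)=\gamma_k^x\chi(x/H_k)$ for $x<0$.
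- Otherwise, let $D_k(x)=\gamma_k^x\chi(x/(2H))$.

In each case $D_k$ is smooth, and $D_k(t)=\gamma_k^t$ for integers $0\le t<H$. Since $H_k$ is within a factor two of $\min\{H,1/(1-\gamma_k)\}$,

$$|D_k^{(p)}(x)|\le CH_k^{-p}e^{-c|x|/H_k},\qquad p=0,1,2.$$

Let $j_k=\lceil\log_2H_k\rceil$. Put $\chi_{k,j}(x)=\chi(x/2^j)$ for $j=j_k$, and $\chi_{k,j}(x)=\chi(x/2^j)-\chi(x/2^{j-1})$ for $j>j_k$. These functions are nonnegative and sum to one. For $j>j_k$, they vanish on $|x|\le2^{j-2}$. Define

$$R_j(x,s,a)=\sum_{k:\,j_k\le j}\mathcal R_k(s,a)D_k(x)\chi_{k,j}(x).$$

The function $y^4e^{-cy}$ is bounded for $y\ge1$. Applying this with $y=2^j/H_k$, the product rule gives

$$|\partial_x^pR_j|\le C2^{-(p+1)j}\sum_{i\le j}2^{i-j}W_i.\tag{13}$$

At most $2^{j+1}$ terms in (2) are nonzero. So (2) holds with $v_j=C\sum_{i\le j}2^{i-j}W_i$. These weights satisfy $1\le v\le C$ and $Q\le C\Lambda$.

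*Proof of Theorem 1.* For $H=\infty$, the functions $R_j$ decompose the reward in (1). Apply Proposition 1. ∎

*Proof of the upper bound in Theorem 3.* It suffices to achieve loss $2\epsilon$ for $\epsilon\le1/2$. If $\epsilon H<1$, an exact counter with $H<1/\epsilon$ states is optimal.

Otherwise, choose a smooth $\psi$ with values in $[0,1]$ that equals one for $|x|\le(1-\epsilon)H$, vanishes for $|x|\ge H$, and satisfies $|\psi^{(p)}|\le C(\epsilon H)^{-p}$. Replace each $R_j$ by $\psi R_j$. This alters at most the last $\epsilon H$ steps of the episode, which carry the smallest weights. So it lowers each policy's return by at most $\epsilon$.

Components with $2^j\le H/2$ are unchanged, and those with $2^j\ge4H$ vanish. At most three others remain. The sums of $|\psi'|$ and $|\psi''|$ over integer translates are at most $C$ and $C/(\epsilon H)$. By (13) and the product rule, these remaining components satisfy (2) with weight $C/\epsilon$.

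Thus $v\le C/\epsilon$ and $Q\le C(\Lambda+1/\epsilon)$. Proposition 1 completes the proof. ∎

## Appendix C. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We use Burkholder's weak-type inequality [13, Theorem 3.1]. For a martingale $(M_i)$, the square function $S=(\sum_i(M_{i+1}-M_i)^2)^{1/2}$ satisfies

$$\lambda\Pr(S\ge\lambda)\le3\sup_i\mathbb E|M_i|\qquad\text{for all }\lambda>0.$$

Let $(Z_i)$ be the chain, and put $f(z)=\mathbb E_z\gamma^N$ and $\mu=\mathbb E|\gamma^N-q|$. The Doob martingale of $\gamma^N-q$ is

$$M_i=\gamma^{\min\{i,N\}}f(Z_i)-q,$$

so $\mathbb E|M_i|\le\mu$. We may assume $\mu<1/32$.

By Markov's inequality, with probability at least $1/2$ both $|M_0|\le1/8$ and $|\gamma^N-q|\le1/8$. On this event $f(Z_0)\le7/8$ and $\gamma^N\ge3/8$, and hence $N(1-\gamma)\le1$.

The sequence $f(Z_i)$ ends at $1$ and takes at most $n+1$ values. It therefore sets a new maximum at most $n$ times, and these steps have total size at least $1/8$. By Cauchy–Schwarz,

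$$\sum_{i<N}\big(f(Z_{i+1})-f(Z_i)\big)^2\ge\frac1{64n}.$$

For $i<N$, we have $M_{i+1}-M_i=\gamma^i(\gamma f(Z_{i+1})-f(Z_i))$. Also $1-\gamma\le1/T\le1/(256n)$. On the same event, Minkowski's inequality gives

$$S\ge\frac38\Big(\frac1{8\sqrt n}-(1-\gamma)\sqrt N\Big)\ge\frac3{128\sqrt n}.$$

Burkholder's inequality now yields $\mu\ge1/(256\sqrt n)$. ∎

*Proof of Lemma 2.* Mark each time independently with probability $1-\gamma$. Let $N$ count the visits to $A$ before the first marked time outside $A$. The states of these visits, followed by an absorbing state, form a Markov chain. So Lemma 1 applies to $N$.

Put $F(g)=\sum_t(1-g)g^t\Pr(Z_t\notin A)$. The first marked time lies outside $A$ exactly when none of the $N$ visits is marked. Hence $F(\gamma)=\mathbb E\gamma^N$.

Raising the marking probability to $1-\gamma^2$ can only reduce the number of counted visits. Hence $F(\gamma^2)\ge\mathbb E\gamma^{2N}$. By Lemma 1,

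$$\frac{2^{-16}}n\le\mathbb E(\gamma^N-q)^2\le F(\gamma^2)-2qF(\gamma)+q^2.$$

The right side vanishes if $\Pr(Z_t\notin A)$ is replaced by $\mathbf 1[t\ge T]$. These two quantities differ by $p_t$ in absolute value, which gives the claim. ∎
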